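\documentclass[english]{scrartcl}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand\cA{\mathcal{A}}
\newcommand\cM{\mathcal{M}}
\newcommand\cW{\mathcal{W}}
\newcommand\bE{\mathbb{E}}
\newcommand\bN{\mathbb{N}}
\newcommand\bR{\mathbb{R}}
\newcommand\one{\mathbf{1}}
\newcommand\lt{\underline{t}}
\newcommand\ut{\overline{t}}
\newcommand\eps{\varepsilon}
\newcommand{\leqcx}{\leq_{\text{cx}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\co}{co}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Why one cannot always compute a martingale coupling in dimension two or higher}
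\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $d\geq 2$ we construct a probability $\nu$ on $[-1,1]^d$ which dominates the uniform law $\lambda$ in convex order, and such that no martingale coupling of $\lambda$ and $\nu$ can be computed to prescribed accuracy. The pair $(\lambda,\nu)$ is irreducible, and the density of $\nu$ is computable, $C^\infty$ and as close to constant as desired. We determine which oracles compute a coupling of this pair. We also show that, for one fixed polynomial cost, no algorithm approximates the Martingale Optimal Transport value within a fixed error for all such pairs. The proofs rest on a universality theorem: every non-empty compact convex metrisable subset of a locally convex space is affinely homeomorphic to the set of martingale couplings of two purely atomic probabilities on the square, the first of which can be fixed once and for all.
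\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 60G42, 60E15, 03D78; secondary 49Q22, 52A07.\\
\noindent\textbf{Keywords:} \textit{Convex order, Strassen's theorem, martingale optimal transport, quantisation, universality, computability.}

\section{Introduction}

This paper shows that Strassen's theorem has no algorithmic counterpart in dimension $d\geq2$. We construct two computable probabilities in convex order, with smooth and almost constant densities on a cube, none of whose martingale couplings is computable.

The question comes from the numerical solution of the MOT (\emph{Martingale Optimal Transport}) problem. There one minimises $\bE[c(X,Y)]$ over the set $\cM(\mu,\nu)$ of the laws of the pairs $(X,Y)$ with
$$X\sim\mu,\qquad Y\sim\nu,\qquad \bE[Y|X]=X .$$
Strassen \cite{Str65} proved that such a law exists exactly when $\mu\leqcx\nu$. To reduce MOT to a linear program, one needs finitely-supported approximations of $\mu,\nu$ which are still in convex order. Massa and Siorpaes \cite{MS22} obtain them on any separable Banach space, by taking conditional expectations along finite partitions. Their \emph{martingale quantisation} is explicit once some $\pi\in\cM(\mu,\nu)$ is known. They single out this extra input as the drawback of the method, and leave open the task of finding algorithms which produce it in dimension higher than one. They also ask when the discretised problems converge to the original one.

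\medskip

On the real line there are explicit martingale couplings \cite{BJ16,JM20}, and the MOT value is continuous in the marginals \cite{BP22,Wie23}. In higher dimension there are canonical couplings defined by variational problems \cite{BBHK20}. There are also schemes whose values converge: Guo and Ob\l\'oj \cite{GO19} relax the martingale constraint, while Jourdain and Pag\`es \cite{JP22} combine primal and dual quantisation of compactly supported marginals.

The closest negative results concern stability. Br\"uckerhoff and Juillet \cite{BJ22} showed that the MOT value is discontinuous in the plane. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP26} recently showed that martingale couplings can be unstable even for irreducible pairs which converge in total variation. Such results obstruct procedures which only see approximations of the marginals. They do not exclude that each given pair has a coupling which can be computed by a method designed for that pair. In the positive direction, \cite{BHP26} proves a stability theorem for \emph{strictly} irreducible pairs, for which $\mu$ is compactly supported in the interior of the convex hull of the support of $\nu$. Mattesini and Wiesel \cite{MW26} prove continuity of the value when the limit $\nu$ is non-degenerate and the pairs admit couplings with densities uniformly bounded above and away from zero.

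\medskip

We first determine how complicated $\cM(\mu,\nu)$ can be. Theorem \ref{th:univ} gives one purely atomic probability $\mu$ on the square such that, as $\nu$ varies, $\cM(\mu,\nu)$ runs over all non-empty compact convex metrisable sets, up to affine homeomorphism. Theorem \ref{th:smooth} gives an approximate version in which $\mu$ is the uniform law $\lambda$ on $[-1,1]^d$, $d\geq2$, the density of $\nu$ is smooth and almost constant, and the pair is irreducible.

From this we deduce our main result, Theorem \ref{th:coupling}: one computable pair $(\lambda,\nu)$ of this kind has no computable martingale coupling. Randomisation does not help, and computing a coupling of this pair is exactly as hard as finding infinite paths in all infinite computable binary trees. So the task left open in \cite{MS22} has no general solution. As for optimal values, Theorem \ref{th:value} shows that, for a fixed polynomial cost, no algorithm approximates them within $1/4$ on this class of pairs, even if it is handed a martingale coupling. Theorem \ref{th:cost} shows that every non-trivial computable cost in the plane has a non-computable value at some computable, purely atomic pair.

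The construction uses a sequence of nested convex polygons, with $\nu$ on their vertices and $\mu$ in the trapezoids between parallel edges. The martingale couplings then correspond to linear relations among the edge lengths of the polygons. As these lengths are at our disposal, we can write down any system of linear inequalities.

Several ingredients are borrowed. Confining the transport by a convex function with zero Jensen gap is the mechanism behind irreducible pavings \cite{GKL19,DT19,OS17}, and convex functions which degenerate at the boundary drive the examples of \cite{BHP26}. The twist between two nested polygons is familiar from the theory of regular triangulations \cite{DRS10}. A finite-dimensional analogue of our universality theorem, for three-way transportation polytopes, is due to De Loera and Onn \cite{DO06}. Encoding two inseparable sets in a convex set is a standard device, used for instance for the Hahn--Banach theorem \cite{GM09}.

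Our results have limits. An algorithm is a Turing machine which must reach a prescribed accuracy, so schemes which converge without an error bound are not excluded. Our smooth pairs are irreducible but not strictly irreducible, and we make no claim about the latter class. For smooth pairs we show that no single algorithm computes all the values, but we do not exhibit one value which is not computable.

\medskip

Section \ref{s:setting} fixes the setting. Section \ref{s:univ} contains the construction and the universality theorem, and Section \ref{s:smooth} transfers it to smooth marginals. Section \ref{s:comp} derives the consequences for couplings and values.

\section{Martingale transport and computability}
\label{s:setting}

\subsection{Martingale Optimal Transport}

All our measures have bounded support. We write $\bN=\{1,2,\dots\}$, $Q_d\coloneqq[-1,1]^d$ and $Q\coloneqq Q_2$, and $\lambda$ is the uniform probability on the cube under consideration. As usual, $\mu\leqcx\nu$ means that $\int f\,d\mu\leq\int f\,d\nu$ for all convex $f$. By Strassen's theorem this holds if and only if the weakly compact convex set $\cM(\mu,\nu)$ is non-empty. For a continuous cost $c$ we set
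$$V_c(\mu,\nu)\coloneqq\min_{\pi\in\cM(\mu,\nu)}\int c\,d\pi .$$
We will often use that, for $\pi\in\cM(\mu,\nu)$, $T$ Borel and $L$ affine,
\begin{equation}\label{eq:mart}
\int\one_T(x)\big(L(y)-L(x)\big)\,\pi(dx,dy)=0 .
\end{equation}

\begin{definition}
The pair $(\mu,\nu)$ is \emph{irreducible} if, whenever $\mu(A)>0$ and $\nu(B)>0$, some $\pi\in\cM(\mu,\nu)$ satisfies $\pi(A\times B)>0$.
\end{definition}

\subsection{Computability}

We use the standard notions \cite{Wei00}. A real number is computable if an algorithm, given $n$, returns a rational within $2^{-n}$ of it. A function is computable if, on any given cube of its domain, it can be approximated uniformly in the same way by polynomials with rational coefficients.

\begin{definition}
A probability $\pi$ with bounded support is \emph{computable} if an algorithm, given $n$, returns a finitely-supported probability with rational atoms and weights whose Wasserstein distance $\cW_1$ from $\pi$ is at most $2^{-n}$.
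\end{definition}

Thus $\pi$ is computable when it can be quantised with a guaranteed error. Equivalently, one algorithm computes all its moments: polynomials are Lipschitz on cubes, and conversely the integrals of the Bernstein polynomials are the weights of a quantisation with explicit error. These notions extend to algorithms which may consult an \emph{oracle}, i.e.~an infinite binary sequence.

For $i=0,1$, let $H_i$ be the set of $p\in\bN$ such that the $p$-th program, run on the input $p$, halts with output $i$. We need the following classical facts \cite{JS72,DH10}.

\begin{theorem}\label{th:PA}
An oracle computes a set which contains $H_1$ and is disjoint from $H_0$ if and only if it computes an infinite path in every infinite computable binary tree. These oracles, which are said to have \emph{PA degree}, are not computable and form a null set for fair coin tossing.
\end{theorem}

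The next sections answer three questions in dimension $d\geq2$.
\begin{enumerate}[label=\textbf{Q.\arabic*}]
\item\label{Q1} Which convex sets are of the form $\cM(\mu,\nu)$?
\item\label{Q2} If $\mu\leqcx\nu$ are computable, does $\cM(\mu,\nu)$ contain a computable element?
\item\label{Q3} Can $V_c(\mu,\nu)$ be computed to prescribed accuracy?
\end{enumerate}

\section{Universality of martingale couplings in the plane}
\label{s:univ}

Let $e_p$ be the $p$-th coordinate vector of $\bR^\bN$. Fix a computable sequence $(a_n)_n$ of rational vectors, with $a_n$ in the span of $e_1,\dots,e_n$ and $\|a_n\|_1=1$, in which every finitely-supported rational vector of norm one occurs infinitely often. For $b\in[-1,1]^\bN$ define
$$K_b\coloneqq\{z\in[0,1]^\bN:\langle a_n,z\rangle\leq b_n\text{ for all }n\},\qquad \cA\coloneqq\{b\in[-1,1]^\bN:K_b\neq\emptyset\}.$$
Spaces of sequences carry the product topology. By the Hahn--Banach theorem, every non-empty closed convex $K\subseteq[0,1]^\bN$ equals $K_b$ for $b_n=\max_{z\in K}\langle a_n,z\rangle$. Here is our answer to \ref{Q1}.

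\begin{theorem}\label{th:univ}
There exist purely atomic probabilities $\mu$ and $\nu_b$, $b\in\cA$, on $Q$, and continuous functions $c_p$ on $Q\times Q$, such that for every $b\in\cA$ the map
$$\pi\longmapsto\Big(\int c_p\,d\pi\Big)_{p\in\bN}$$
is an affine homeomorphism from $\cM(\mu,\nu_b)$ onto $K_b$. The measure $\mu$ is computable, and the map $b\mapsto\nu_b$ is affine, computable, and continuous in total variation.

In particular, every non-empty compact convex metrisable subset of a Hausdorff locally convex space is affinely homeomorphic to some $\cM(\mu,\nu_b)$.
\end{theorem}

\subsection{A banded linear system}

We first describe $K_b$ by equations which only link nearby unknowns. Consider unknowns $z_{n,p}$, for $n\geq1$ and $0\leq p\leq n$, subject to
\begin{gather}
z_{n,0}\in[b_n-2,b_n],\qquad z_{n,p}\in[0,1]\quad(1\leq p\leq n),\label{eq:bounds}\\
z_{n,0}-\sum_{p=1}^n a_{n,p}z_{n,p}=0,\qquad z_{n+1,p}-z_{n,p}=0\quad(1\leq p\leq n).\label{eq:system}
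\end{gather}
The solutions are exactly the families $z_{n,p}=z_p$ $(p\geq1)$, $z_{n,0}=\langle a_n,z\rangle$, with $z\in K_b$. All their entries lie in $[-1,1]$.

List the unknowns in lexicographic order as $\xi_1,\xi_2,\dots$, and let the \emph{block} $B_n$ be the set of the indices of $z_{n,0},\dots,z_{n,n}$. Then $\max B_n\leq2n^2$. There are $n+1$ equations in \eqref{eq:system}, so we can index them by $j\in B_n$ too. Equation $j$ reads
$$\sum_{i\in I_j}A_{ji}\xi_i=0,\qquad\text{where } I_j\coloneqq B_n\cup B_{n+1},\quad|A_{ji}|\leq1,\quad\sum_i|A_{ji}|\leq2 .$$
For $i,j\in B_n$ we set
$$m_i\coloneqq2^{-n^3},\qquad m_j^*\coloneqq2^{-(n+1)^3},\qquad\rho_j\coloneqq2^{-20(n+1)^2}.$$
Notice that $m_j^*\leq m_i$ whenever $i\in I_j$.

\subsection{Nested polygons}

Each unknown $\xi_i$ will use two polygons, at the \emph{levels} $2i-1$ and $2i$. These levels are assigned to the block of $i$, and level $0$ is assigned to block $1$. Each equation $j$ will use one edge direction, that of the unit segment $S_j$ centred at the origin and making the angle $1/j$ with the first axis. Define
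$$r_{2i-1,j}\coloneqq\rho_j\Big(2+A_{ji}\frac{m_j^*}{m_i}\Big),\qquad r_{2i,j}\coloneqq2\rho_j\qquad\text{for }i\in I_j,$$
and $r_{k,j}\coloneqq0$ for all other $k\geq0$. The non-zero $r_{k,j}$ lie in $[\rho_j,3\rho_j]$, and
\begin{equation}\label{eq:coef}
(r_{2i-1,j}-r_{2i,j})\,m_i=\rho_jm_j^*A_{ji}\qquad(i\in I_j).
\end{equation}
Our polygons are the Minkowski sums
$$P_k\coloneqq R_k\Big(Q+\sum_jr_{k,j}S_j\Big),\qquad R_k\coloneqq1-8^{-k},\qquad k\geq0,$$
so that $P_0=\{0\}$. They do not depend on $b$.

For a unit vector $u$, let $h_k(u)\coloneqq\max_{x\in P_k}\langle u,x\rangle$. Let $E_k(u)$ be the face of $P_k$ where this maximum is attained, and $\ell_k(u)$ its length. Then $\ell_k(u)=2R_k$ if $u$ is parallel to an axis, $\ell_k(u)=R_kr_{k,j}$ if $u\perp S_j$, and $\ell_k(u)=0$ otherwise.

If level $k$ is in block $n$, then $k\leq4n^2$ and
$$\sum_jr_{k,j}\leq3(2n+1)2^{-20n^2}\leq8^{-k-1}.$$
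Hence $0\leq h_k(u)-R_k\|u\|_1\leq8^{-k}/16$. As $1\leq\|u\|_1\leq\sqrt2$, we obtain
\begin{equation}\label{eq:gap}
\tfrac34\,8^{-k}\leq h_{k+1}(u)-h_k(u)\leq\tfrac54\,8^{-k}.
\end{equation}
So $P_k\subset\inter P_{k+1}$ and $\bigcup_kP_k=\inter Q$.

A \emph{tile} of level $k$ is a set
$$T_{k,u}\coloneqq\co\big(E_k(u)\cup E_{k+1}(u)\big),\qquad\text{where }\ell_k(u)+\ell_{k+1}(u)>0 .$$
It is a \emph{trapezoid} if both lengths are positive, and a triangle otherwise. For $0<s<1$, the edges of $(1-s)P_k+sP_{k+1}$ are the corresponding segments $(1-s)E_k(u)+sE_{k+1}(u)$. It follows that the tiles of level $k$ subdivide $P_{k+1}\setminus\inter P_k$, and that each side of a tile is a side of exactly one other tile. Drawing both diagonals of every trapezoid gives a triangulation of $\inter Q$.

We call a quantity attached to block $n$ \emph{moderate} if it is at most $2^{Cn^2}$. Here and below, $C$ is an absolute constant which may change from line to line. By \eqref{eq:gap} and the definitions of $\rho_j$ and $S_j$, the following are moderate:
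\begin{itemize}
\item the number of tiles in a block;
\item the reciprocals of the heights of the tiles and of the non-zero lengths $\ell_k(u)$;
\item the reciprocals of the angles between the normals $u$ of distinct tiles of one level.
\end{itemize}
All tiles have diameter less than $3$. Hence the reciprocals of the areas, heights and inradii of the triangles of the triangulation are moderate as well.

\begin{lemma}\label{le:f}
Let $F_k\coloneqq1-2^{-k}$. There is a convex function $f:\inter Q\to[0,1)$ with $\{f\leq F_k\}=P_k$ for all $k$, which agrees on each tile $T$ with an affine function $L_T$. If $T$ is in block $n$, then
\begin{equation}\label{eq:force}
\dist(y,T)\leq2^{Cn^2}\big(f(y)-L_T(y)\big)\qquad\text{for all }y\in\inter Q .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_u$ vanish on $(-\infty,0]$, take the value $F_k$ at $h_k(u)$, and be affine in between. By \eqref{eq:gap}, its slope $\sigma_k(u)$ on $[h_k(u),h_{k+1}(u)]$ lies in $[\frac25 4^k,\frac23 4^k]$. So $\sigma_{k+1}(u)-\sigma_k(u)\geq\frac12$, and $\phi_u$ is convex and non-decreasing. The function
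$$f(x)\coloneqq\sup_{|u|=1}\phi_u(\langle u,x\rangle)$$
is convex, and equals $(1-s)F_k+sF_{k+1}$ on the boundary of $(1-s)P_k+sP_{k+1}$ for $s\in[0,1]$. On $T=T_{k,u}$ it therefore equals
$$L_T(x)\coloneqq F_k+\sigma_k(u)\big(\langle u,x\rangle-h_k(u)\big),$$
and $L_T\leq f$ everywhere by convexity.

If the tile $T'$ shares a side with $T$, then $1/|\nabla L_{T'}-\nabla L_T|$ is moderate. Indeed, either the tiles have the same normal and the slopes differ by at least $\frac12$, or they have the same level and we can use $|\sigma u-\sigma'u'|^2\geq\sigma\sigma'|u-u'|^2$.

Let $T$ contain the disc with centre $o$ and radius $r$, with $1/r$ moderate. Given $y\notin T$, let the segment $[o,y]$ leave $T$ at the point $y'$, on the side shared with $T'$. The affine function $L_{T'}-L_T$ vanishes on this side and is non-positive on $T$. Thus
$$f(y)-L_T(y)\geq(L_{T'}-L_T)(y)=\frac{|y-y'|}{|y'-o|}(L_T-L_{T'})(o)\geq\frac{\dist(y,T)}{3}\,r\,|\nabla L_{T'}-\nabla L_T| .\qedhere$$
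\end{proof}

\subsection{The marginals and their couplings}

If $E_k(u)$ is an edge, running anticlockwise from $v$ to $v'$, set $\partial_{k,u}\coloneqq(\delta_{v'}-\delta_v)/\ell_k(u)$. To a trapezoid $T=T_{k,u}$ we associate the signed measure
$$D_T\coloneqq\partial_{k+1,u}-\partial_{k,u}.$$
The two edges are parallel, so $D_T$ annihilates affine functions. Up to a factor, it is the only measure on the four corners of $T$ which does so. Its positive and negative parts $D_T^+,D_T^-$ sit on the endpoints of the two diagonals. They have the same moderate mass
$$w_T\coloneqq\frac1{\ell_k(u)}+\frac1{\ell_{k+1}(u)}\geq1,$$
and the same barycentre $x_T$, the point where the diagonals cross.

\begin{example}
The same definitions make sense for the two squares $[-1,1]^2\subset[-2,2]^2$. There are four trapezoids, and the sum of the four $D_T$ telescopes to zero. So we may send mass from each $x_T$ along the diagonal of $D_T^+$, or from each $x_T$ along the diagonal of $D_T^-$, and the marginals will be the same. The choices in the four trapezoids cannot be made independently.
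\end{example}

Let $u_0\coloneqq(1,0)$. Each trapezoid $T$ of level $2i-1$ or $2i$ receives the interval
$$[\lt_T,\ut_T]\coloneqq\begin{cases}
2m_i\cdot(\text{the interval prescribed for }\xi_i\text{ in \eqref{eq:bounds}})&\text{if }T=T_{2i-1,u_0},\\
\{0\}&\text{if }T=T_{2i,u_0},\\
[-2m_i,2m_i]&\text{otherwise.}
\end{cases}$$
The endpoints are affine in $b$, and the lengths do not depend on $b$. Given numbers $t=(t_T)$ indexed by the trapezoids, we write $t_{k,u}\coloneqq t_{T_{k,u}}$ if $T_{k,u}$ is a trapezoid, and $t_{k,u}\coloneqq0$ otherwise.

\begin{lemma}\label{le:flex}
There is a continuous linear map $z\mapsto t(z)$, independent of $b$, with the following property. A family $t$ satisfies
$$t_T\in[\lt_T,\ut_T]\ \text{ for all }T\qquad\text{and}\qquad\sum_Tt_TD_T=0$$
if and only if $t=t(z)$ for some $z\in K_b$. Moreover, $t_{2i-1,u_0}(z)=2m_iz_p$ when $\xi_i$ is the unknown $z_{p,p}$.
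\end{lemma}

\begin{proof}
For any family $t$ and any edge $E_k(u)$, set $\zeta_{k,u}\coloneqq(t_{k,u}-t_{k-1,u})/\ell_k(u)$. Then $\sum_Tt_TD_T=-\sum_{k,u}\zeta_{k,u}\ell_k(u)\partial_{k,u}$. So if the vertex $v$ of $P_k$ ends the edge $E_k(u)$ and starts the edge $E_k(u')$, we have
\begin{equation}\label{eq:vertex}
\sum_Tt_TD_T(\{v\})=\zeta_{k,u'}-\zeta_{k,u}.
\end{equation}
Now let $u\perp S_j$. The levels at which $E_k(u)$ is an edge form an interval, and $t_{k,u}=0$ both just before its first level and at its last level. By telescoping,
\begin{equation}\label{eq:column}
\sum_{i\in I_j}\big(R_{2i-1}\zeta_{2i-1,u}\,r_{2i-1,j}+R_{2i}\zeta_{2i,u}\,r_{2i,j}\big)=0 .
\end{equation}

Assume that $t$ satisfies the two conditions. Then $\xi_i\coloneqq t_{2i-1,u_0}/(2m_i)$ obeys \eqref{eq:bounds}. By \eqref{eq:vertex}, $\zeta_{k,u}\eqqcolon\zeta_k$ does not depend on $u$. Computing it for $u=u_0$, and using $t_{2i,u_0}=0$, gives
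\begin{equation}\label{eq:zeta}
R_{2i-1}\zeta_{2i-1}=m_i\xi_i,\qquad R_{2i}\zeta_{2i}=-m_i\xi_i .
\end{equation}
By \eqref{eq:coef}, the identity \eqref{eq:column} becomes $\rho_jm_j^*\sum_iA_{ji}\xi_i=0$. So $\xi$ solves \eqref{eq:system} and comes from some $z\in K_b$. Moreover,
\begin{equation}\label{eq:tz}
t_{k,u}=\sum_{l=1}^k\zeta_l\,\ell_l(u),
\end{equation}
and we take \eqref{eq:zeta} and \eqref{eq:tz} as the definition of $t(z)$.

Conversely, let $z\in K_b$. For $u$ parallel to an axis, \eqref{eq:tz} gives $t_{2i-1,u}=2m_i\xi_i$ and $t_{2i,u}=0$. For $u\perp S_j$ it gives
$$t_{2i,u}=\rho_jm_j^*\sum_{i'\in I_j,\ i'\leq i}A_{ji'}\xi_{i'},\qquad t_{2i-1,u}=t_{2i-2,u}+r_{2i-1,j}m_i\xi_i .$$
Since equation $j$ holds, these numbers vanish when $T_{k,u}$ is not a trapezoid. Otherwise they are bounded in absolute value by $5\rho_jm_i\leq2m_i$. So all the $t_T$ lie in their intervals, and $\sum_Tt_TD_T=0$ by \eqref{eq:vertex}.
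\end{proof}

\begin{proof}[Proof of Theorem \ref{th:univ}]
For $s\in\bR$ let $\kappa_T(s)\coloneqq(s-\lt_T)D_T^++(\ut_T-s)D_T^-$, and define
$$\mu^0\coloneqq\sum_T(\ut_T-\lt_T)w_T\,\delta_{x_T},\qquad\nu_b^0\coloneqq\sum_T\kappa_T(0),\qquad\pi^0_{b,z}\coloneqq\sum_T\delta_{x_T}\otimes\kappa_T(t_T(z)).$$
The terms in block $n$ have total variation at most $2^{-n^3+Cn^2}$, uniformly in $b$ and in $z\in[0,1]^\bN$. So the series converge with explicit tail bounds, which gives the stated continuity and computability. The measure $\mu^0$ does not depend on $b$.

If $z\in K_b$, then $\pi^0_{b,z}$ is a positive martingale measure. By Lemma \ref{le:flex} its marginals are $\mu^0$ and $\nu_b^0+\sum_Tt_T(z)D_T=\nu_b^0$. In particular $\nu_b^0\geq0$ for $b\in\cA$. Let $Z$ be the mass of $\mu^0$, and set $\mu\coloneqq\mu^0/Z$ and $\nu_b\coloneqq\nu_b^0/Z$.

Take any $\pi\in\cM(\mu,\nu_b)$. Since $f$ is bounded and affine on every tile, $\int f\,d\nu_b=\int f\,d\mu$. By \eqref{eq:mart},
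$$\sum_T\int\one_{\{x_T\}}(x)\big(f(y)-L_T(y)\big)\,d\pi=0 .$$
Lemma \ref{le:f} shows that the mass at $x_T$ is sent into $T$, and hence to the four corners of $T$. Its total mass and barycentre are prescribed, so $Z\pi(\{x_T\}\times\cdot)=\kappa_T(t_T)$ for some real $t_T$. Positivity forces $t_T\in[\lt_T,\ut_T]$, and the second marginal forces $\sum_Tt_TD_T=0$. By Lemma \ref{le:flex}, $Z\pi=\pi^0_{b,z}$ for some $z\in K_b$.

If $\xi_i$ is the unknown $z_{p,p}$ and $T=T_{2i-1,u_0}$, then $\lt_T=0$. For an atom $v$ of $D_T^+$ we get
$$\pi^0_{b,z}(\{(x_T,v)\})=2m_iD_T^+(\{v\})\,z_p .$$
The points $x_T$ and the vertices accumulate only on $\partial Q$, so a suitable continuous bump $c_p$ at $(x_T,v)$ satisfies $\int c_p\,d\pi=z_p$. The map in the statement is thus a continuous affine bijection between compact sets.

Finally, the points of a compact metrisable set in a Hausdorff locally convex space are separated by countably many continuous linear functionals. After rescaling, they embed the set affinely in $[0,1]^\bN$.
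\end{proof}

\begin{remark}
Every lower semicontinuous $g:[0,1]\to[0,1]$ is an MOT value function. Write $g$ as the increasing limit of continuous $g_n\geq0$. Let $b_n(s)\coloneqq-g_n(s)$ if $a_n=-e_1$, and $b_n(s)\coloneqq1$ otherwise. Then $s\mapsto\nu_{b(s)}$ is continuous in total variation, and $V_{c_1}(\mu,\nu_{b(s)})=g(s)$.
\end{remark}

\section{Smooth and irreducible marginals}
\label{s:smooth}

The pairs built above are singular and highly reducible. We now remove both defects, at the price of an arbitrarily small error.

\begin{theorem}\label{th:smooth}
Let $d\geq2$, $s\in\bN$ and $\eps\in(0,1)$. There exist probabilities $\nu_b^*$, $b\in\cA$, on $Q_d$, and a computable sequence of polynomials $c_p(x,y)$ with rational coefficients, such that the following hold with $\Phi(\pi)\coloneqq(\int c_p\,d\pi)_{p\in\bN}$.
\begin{enumerate}[label=(\roman*)]
\item\label{it:dens} The density $\varrho_b\coloneqq d\nu_b^*/d\lambda$ is in $C^\infty(Q_d)$, and $\|\varrho_b-1\|_{C^s}\leq\eps$. All its derivatives are computable from $b$, and depend continuously on $b$ in the uniform norm.
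\item\label{it:lift} For each $z\in K_b$ there is $\pi^*_{b,z}\in\cM(\lambda,\nu_b^*)$, computable from $b$ and $z$, such that $\|\Phi(\pi^*_{b,z})-z\|_\infty\leq\eps$ and $\lambda\otimes\lambda\ll\pi^*_{b,z}$. In particular, $(\lambda,\nu_b^*)$ is irreducible.
\item\label{it:all} Every $\pi\in\cM(\lambda,\nu_b^*)$ satisfies $\langle a_n,\Phi(\pi)\rangle\leq b_n+\eps$ for all $n$.
\end{enumerate}
\end{theorem}

If $b_n=\max_{z\in K}\langle a_n,z\rangle$ for a closed convex $K\subseteq[0,1]^\bN$, then \ref{it:lift}, \ref{it:all} and the Hahn--Banach theorem show that $\Phi(\cM(\lambda,\nu_b^*))$ is within $\eps$ of $K$, in the Hausdorff distance of the supremum norm.

The difficulty is that a constraint located in a far block, which carries very little mass, must still bind in the first block. We therefore need estimates which involve, in each block, only the perturbations of comparable or smaller size.

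\subsection{Stability of the linear system}

In this subsection $d=2$. A \emph{node} is a vertex of our triangulation. Its level is $k$ if it is a vertex of $P_k$, or the point $x_T$ of a trapezoid of level $k$. The \emph{hat function} $\varphi_v$ of the node $v$ is affine on each triangle, and equals $1$ at $v$ and $0$ at all other nodes. Its Lipschitz constant is moderate.

Let $M\geq1$ be a parameter. We call a quantity attached to block $n$ \emph{negligible} if its absolute value is at most
$$2^{-n^3+Cn^2-Mn^2/C},$$
where $C$ does not depend on $n$, $M$ or any other parameter. We write $\alpha\approx\beta$ if $\alpha-\beta$ is negligible. Three operations preserve negligibility, after enlarging $C$:
\begin{itemize}
\item multiplying by a moderate factor;
\item attaching the quantity to an adjacent block;
\item summing a moderate number of terms from each block $n'\geq n$, and attaching the sum to block $n$.
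\end{itemize}
The last one follows from $\sum_{n'\geq n}2^{-n'^3+Cn'^2}\leq C'2^{-n^3+Cn^2}$.

For a trapezoid $T$, let $\psi_T^\pm$ be the distance from the line through the two atoms of $D_T^\mp$, normalised so that $\int\psi_T^\pm\,dD_T^\pm=1$. These functions are convex and have moderate Lipschitz constants. For a martingale coupling $\pi$, Jensen's inequality gives
$$J_T^\pm(\pi)\coloneqq\int\one_T(x)\big(\psi_T^\pm(y)-\psi_T^\pm(x)\big)\,d\pi\geq0 .$$

\begin{proposition}\label{pr:robust}
Let $\gamma>0$ and $b\in\cA$. Let $\nu$ be a probability concentrated on $\inter Q$ such that
\begin{equation}\label{eq:hyp}
\frac1\gamma\int\varphi_v\,d(\nu-\lambda)\approx(\nu_b^0-\mu^0)(\{v\})\qquad\text{for every node }v .
\end{equation}
Given $\pi\in\cM(\lambda,\nu)$, set $t_T\coloneqq\lt_T+J_T^+(\pi)/\gamma$ and $\xi_i\coloneqq t_{2i-1,u_0}/(2m_i)$. Then, for every $n$, the numbers $\xi_i$ satisfy \eqref{eq:bounds} and \eqref{eq:system} up to an error of at most $2^{(C-M/C)n^2}$.
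\end{proposition}

\begin{proof}
\emph{Step 1: the mass almost stays in its tile.} For $k\geq0$ let $f_k\coloneqq(f-F_k)^+$. This function is convex, takes values in $[0,1]$, vanishes on $P_k$, and is affine on each tile. So $\int f_k\,d(\nu_b^0-\mu^0)=0$, and $f_k=\sum_vf_k(v)\varphi_v$, where only nodes of level at least $k$ contribute. Summing \eqref{eq:hyp} shows that $\gamma^{-1}\int f_k\,d(\nu-\lambda)$ is negligible in the block of $k$.

The boundaries of the tiles are $\lambda$-null. We split the integral of $f_k(y)-f_k(x)$ according to the tile which contains $x$. Using \eqref{eq:mart} and $f_k\geq f-F_k$, we get
\begin{equation}\label{eq:tail}
\int f_k\,d(\nu-\lambda)\geq\int\one_{P_k}(x)f_k(y)\,d\pi+\sum_{T\text{ of level}\geq k}\int\one_T(x)\big(f(y)-L_T(y)\big)\,d\pi .
\end{equation}
All the terms on the right are non-negative. For a tile $T$, we take $k$ to be its level and apply \eqref{eq:force}. We conclude that
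\begin{equation}\label{eq:stay}
\frac1\gamma\int\one_{P_k}(x)f_k(y)\,d\pi\approx0,\qquad\frac1\gamma\int\one_T(x)\dist(y,T)\,d\pi\approx0,
\end{equation}
in the blocks of $k$ and of $T$ respectively.

\emph{Step 2: testing with hat functions.} Fix a node $v$ of level $l$. We extend the restriction of $\varphi_v$ to a tile $T$ to a function $\varphi_{v,T}$ on the plane. If $T$ is a triangle, we take the affine extension. If $T$ is a trapezoid, the continuous functions on $T$ which are affine on its four triangles form a five-dimensional space, spanned by $\psi_T^+$, $\psi_T^-$ and the affine functions. So we can take
$$\varphi_{v,T}=\text{affine}+\alpha_T^+\psi_T^++\alpha_T^-\psi_T^-,\qquad\alpha_T^\pm=(D_T^\pm-w_T\delta_{x_T})(\{v\}).$$
The coefficients are found by integrating against $D_T^\pm-w_T\delta_{x_T}$. In both cases $\varphi_{v,T}=0$ unless $v\in T$. Both $\varphi_v$ and $\varphi_{v,T}$ have Lipschitz constants which are moderate in the block of $v$, and they agree on $T$. Hence $|\varphi_v(y)-\varphi_{v,T}(y)|$ is at most a moderate multiple of $\dist(y,T)$.

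Let $k\coloneqq\max(l-2,0)$, and split $\gamma^{-1}\int(\varphi_v(y)-\varphi_v(x))\,d\pi$ according to the tile which contains $x$. If $k\geq1$, then $\varphi_v$ vanishes on $P_{k+1}$, and so $0\leq\varphi_v\leq2^{k+1}f_k$. By the first estimate in \eqref{eq:stay}, the tiles of level less than $k$ contribute a negligible amount. By the second, we can replace $\varphi_v$ with $\varphi_{v,T}$ on all the other tiles, with a negligible total error. Using \eqref{eq:mart} and \eqref{eq:hyp}, we obtain
\begin{equation}\label{eq:node}
(\nu_b^0-\mu^0)(\{v\})\approx\frac1\gamma\sum_{\text{trapezoids }T}\big(\alpha_T^+J_T^+(\pi)+\alpha_T^-J_T^-(\pi)\big).
\end{equation}

\emph{Step 3: recovering the system.} For $v=x_T$, \eqref{eq:node} gives $J_T^-(\pi)/\gamma\approx\ut_T-t_T$. Since $J_T^\pm(\pi)\geq0$, the number $t_T$ lies in $[\lt_T,\ut_T]$ up to a negligible error. For a vertex $v$ of a polygon, \eqref{eq:node} now gives $\nu_b^0(\{v\})\approx\sum_T\kappa_T(t_T)(\{v\})$, that is,
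$$\sum_Tt_TD_T(\{v\})\approx0 .$$
Going around $P_k$, which has a moderate number of vertices, \eqref{eq:vertex} yields $\zeta_{k,u}\approx\zeta_{k,u_0}$ for every edge. As $t_{2i,u_0}\approx0$, the identities \eqref{eq:zeta} hold up to negligible errors. Inserting them in \eqref{eq:column} gives $\rho_jm_j^*\sum_iA_{ji}\xi_i\approx0$. It remains to divide by $2m_i$ and by $\rho_jm_j^*$, both of which are at least $2^{-n^3-Cn^2}$ in block $n$.
\end{proof}

\subsection{Construction of the smooth marginals}

\begin{proof}[Proof of Theorem \ref{th:smooth}]
We will choose first a large integer $M$, and then a small rational $\gamma>0$.

\emph{Step 1: smoothing the atoms.} Let $U$ have a computable, smooth, even density supported in the unit disc. Let $U_0,U_1,\dots$ be independent, with $U_k$ distributed as $2^{-Mn^2}U$ when level $k$ is in block $n$. Consider an atom $(x_T,v)$ of $\pi^0_{b,z}$, where $z\in K_b$, $T$ has level $k$, and $v$ has level $l\in\{k,k+1\}$. We spread its mass according to the law of
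$$(x_T+U_k,\ v+U_{l-1}+U_l).$$
The second component is $v+U_k$ plus an independent centred variable. So the resulting measure $\tilde\pi_{b,z}$ is a martingale measure. Its first marginal $\tilde\mu$ does not depend on $b$ or $z$, and its second marginal $\tilde\nu_b$ does not depend on $z$.

The displacements in block $n$ are at most $2^{1-Mn^2/4}$. For $M$ larger than an absolute constant, we thus have $x_T+U_k\in\inter T$ and $v+U_{l-1}+U_l\in\inter P_{l+1}\setminus P_{l-1}$. The atoms in block $n$ have mass at most $2^{-n^3+Cn^2}$, and the Lipschitz constants of $\varphi_v$ and $\psi_T^+$ are moderate. Therefore
\begin{equation}\label{eq:smear}
\int\varphi_v\,d(\tilde\nu_b-\tilde\mu)\approx(\nu_b^0-\mu^0)(\{v\}),\qquad J_T^+(\tilde\pi_{b,z})\approx t_T(z)-\lt_T ,
\end{equation}
for all nodes $v$ and all trapezoids $T$. Block $n$ contributes at most
$$C_q\,2^{-n^3+Cn^2+M(q+2)n^2}$$
to the $C^q$ norms of the densities of $\tilde\mu$ and $\tilde\nu_b$, where $C_q$ is computable from $q$. This is summable in $n$ for every $q$, with explicit tails and uniformly in $b$.

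If $d>2$, we multiply $\tilde\pi_{b,z}$ by the identity coupling of the uniform law on $Q_{d-2}$, and keep the same notation.

\emph{Step 2: a small irreducible component.} For $q\in\bN$ let $\theta\coloneqq1-2^{-q}$. Choose a smooth probability density $\alpha$ which is positive exactly on $(-\theta,\theta)$. Choose a smooth probability density $\beta$, compactly supported in $(-1,1)$ and positive on $[-\theta,\theta]$, whose mean $\theta'$ exceeds $\theta$. Both can be chosen computably in $q$. Then
$$(x,y)\longmapsto\alpha(x)\,\frac{(\theta'+x)\beta(y)+(\theta'-x)\beta(-y)}{2\theta'}$$
is the density of a martingale law. Let $\omega_q$ be the product of $d$ copies of this law. Its density is smooth, compactly supported in $\inter(Q_d\times Q_d)$, and positive on $(-\theta,\theta)^{2d}$.

View the hat functions as functions of the first two coordinates. Only finitely many of them are non-zero somewhere on the supports of the marginals of $\omega_q$. Let $N_q$ be a computable bound on their block indices. Choose computably a positive rational $\delta_q\leq2^{-q-N_q^3-MN_q^2}$, so small that the densities of the marginals of $\delta_q\omega_q$ have $C^q$ norm at most $2^{-q}$.

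The martingale measure $\omega\coloneqq\sum_q\delta_q\omega_q$ has a positive density on $\inter(Q_d\times Q_d)$. Its marginals $\omega^1,\omega^2$ have smooth densities. By the choice of $\delta_q$,
\begin{equation}\label{eq:slack}
\int\varphi_v\,d\omega^1\approx0,\qquad\int\varphi_v\,d\omega^2\approx0,\qquad J_T^+(\omega)\approx0 .
\end{equation}

\emph{Step 3: the marginals and the couplings.} Define
$$\nu_b^*\coloneqq\lambda+\gamma\big(\tilde\nu_b+\omega^2-\tilde\mu-\omega^1\big),\qquad
\pi^*_{b,z}\coloneqq(\mathrm{Id},\mathrm{Id})_\#\big(\lambda-\gamma\tilde\mu-\gamma\omega^1\big)+\gamma\big(\tilde\pi_{b,z}+\omega\big).$$
Once $M$ is fixed, we take $\gamma$ so small that $\gamma(\tilde\mu+\omega^1)\leq\lambda$ and that $\|\varrho_b-1\|_{C^s}\leq\eps$ for all $b$. Then \ref{it:dens} holds. Moreover $\pi^*_{b,z}$ belongs to $\cM(\lambda,\nu_b^*)$, is computable from $b$ and $z$, and dominates $\gamma\omega$.

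\emph{Step 4: reading off $z$.} By \eqref{eq:smear} and \eqref{eq:slack}, the projection of $\nu_b^*$ on the first two coordinates satisfies \eqref{eq:hyp}. Any $\pi\in\cM(\lambda,\nu_b^*)$ projects to a planar martingale coupling, to which Proposition \ref{pr:robust} applies. Denote the resulting numbers $\xi_i$ by $z_{n,p}(\pi)$. For $M$ large, they satisfy \eqref{eq:bounds} and \eqref{eq:system} up to the error $\eps2^{-n-2}$.

Set $\Psi_p(\pi)\coloneqq z_{p,p}(\pi)$. Summing the errors gives $|z_{n,p}(\pi)-\Psi_p(\pi)|\leq\eps/4$ for $1\leq p\leq n$. Hence
$$\langle a_n,\Psi(\pi)\rangle\leq z_{n,0}(\pi)+\eps2^{-n-2}+\eps/4\leq b_n+\eps/2 .$$
If $\xi_i$ is the unknown $z_{p,p}$ and $T=T_{2i-1,u_0}$, then
$$\Psi_p(\pi)=\frac1{2\gamma m_i}\int\one_T(x)\big(\psi_T^+(y)-\psi_T^+(x)\big)\,d\pi ,$$
and the integrand does not depend on $b$. The identity part of $\pi^*_{b,z}$ contributes nothing to this integral. So \eqref{eq:smear}, \eqref{eq:slack} and Lemma \ref{le:flex} give $|\Psi_p(\pi^*_{b,z})-z_p|\leq2^{(C-M/C)p^2}$, which is at most $\eps/2$ for $M$ large.

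Finally, we replace $\one_T$ with a Lipschitz function with values in $[0,1]$ which differs from it only very near $\partial T$. Since the first marginal is $\lambda$, this changes $\Psi_p(\pi)$ by at most $\eps/4$, uniformly in $\pi$. We then approximate the new integrand, including its factor $1/(2\gamma m_i)$, within $\eps/4$ by a rational polynomial $c_p$. Both operations are effective in $p$. We obtain $\|\Phi-\Psi\|_\infty\leq\eps/2$, which proves \ref{it:lift} and \ref{it:all}.
\end{proof}

\section{What cannot be computed}
\label{s:comp}

\subsection{Martingale couplings}

We can now answer \ref{Q2}.

\begin{theorem}\label{th:coupling}
Let $d\geq2$, $s\in\bN$ and $\eps>0$. There is a probability $\nu$ on $Q_d$, with a computable $C^\infty$ density $\varrho=d\nu/d\lambda$ satisfying $\|\varrho-1\|_{C^s}\leq\eps$, such that $\lambda\leqcx\nu$, the pair $(\lambda,\nu)$ is irreducible, and no element of $\cM(\lambda,\nu)$ is computable.

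More precisely, the following are equivalent for an oracle:
\begin{enumerate}[label=(\alph*)]
\item it computes an element of $\cM(\lambda,\nu)$;
\item it has PA degree;
\item it computes an element of $\cM(\mu',\nu')$ for every computable pair $\mu'\leqcx\nu'$ on $Q_d$.
\end{enumerate}
In particular, a randomised algorithm computes an element of $\cM(\lambda,\nu)$ with probability zero.
\end{theorem}

\begin{proof}
We may assume that $\eps\leq1/5$. Let $H_i^n$ be the set of those $p\in H_i$ whose computation halts within $n$ steps, and define
$$b_n\coloneqq\begin{cases}
0&\text{if }a_n=e_p\text{ for some }p\in H_0^n,\\
-1&\text{if }a_n=-e_p\text{ for some }p\in H_1^n,\\
1&\text{otherwise.}
\end{cases}$$
This sequence is computable. The indicator of $H_1$ belongs to $K_b$, so $b\in\cA$. Let $\nu\coloneqq\nu_b^*$ be given by Theorem \ref{th:smooth}.

Each vector $\pm e_p$ occurs infinitely often among the $a_n$. So every $\pi\in\cM(\lambda,\nu)$ satisfies
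$$\int c_p\,d\pi\leq\tfrac15\quad\text{for }p\in H_0,\qquad\int c_p\,d\pi\geq\tfrac45\quad\text{for }p\in H_1 .$$
An oracle which computes $\pi$ can approximate these integrals within $1/4$ by rationals, and compare the results with $1/2$. It thus computes a set which separates $H_1$ from $H_0$. Hence (a) implies (b).

Assume (b), and let $\mu'\leqcx\nu'$ be computable. A coupling is determined by its moments, which lie in $[-1,1]$, and we code them by interleaved binary expansions. A candidate list of moments defines a linear functional on polynomials. By Hausdorff's moment theorem and the density of polynomials, it comes from an element of $\cM(\mu',\nu')$ if and only if the functional
\begin{itemize}
\item is non-negative on all products of the factors $1\pm x_i$ and $1\pm y_i$;
\item agrees with $\mu'$ on the monomials in $x$, and with $\nu'$ on the monomials in $y$;
\item vanishes on $y_i-x_i$ times any monomial in $x$, for every $i$.
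\end{itemize}
The failure of one of these conditions is detected in finite time from finitely many digits. So the codes of the couplings are the infinite paths of a computable binary tree, which is infinite by Strassen's theorem. This proves (c), and (c) clearly implies (a). The remaining claims follow from Theorem \ref{th:PA}.
\end{proof}

\begin{remark}
The obstruction applies to every way of selecting a coupling, including the variational one of \cite{BBHK20}. It also rules out simulation. If an algorithm driven by fair coins almost surely returns a sample of $(X,Y)$ to any requested precision, then the law of $(X,Y)$ is computable, as one sees by running through the finite strings of tosses. So no martingale with marginals $\lambda$ and $\nu$ can be simulated, although each marginal can.
\end{remark}

\begin{remark}
Along dyadic partitions of $Q_d$, the martingale quantisation $(X_n,Y_n)$ of \cite{MS22} is within $C_d2^{-n}$ of the martingale $(X,Y)$ from which it is built. For the pair of Theorem \ref{th:coupling}, the laws of $(X_n,Y_n)$ therefore never form a computable sequence, whichever coupling is used.
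\end{remark}

\subsection{Optimal values}

One might hope that, once a martingale coupling is supplied, it can be improved until it is nearly optimal. A recursive scheme of this type is suggested in \cite{MS22}. The next result answers \ref{Q3}, and shows that no such scheme admits a valid stopping rule in general.

\begin{theorem}\label{th:value}
Let $d\geq2$, $s\in\bN$ and $\eps>0$. There exist a rational polynomial $c$, a computable sequence of $C^\infty$ probability densities $\varrho_N$ with $\|\varrho_N-1\|_{C^s}\leq\eps$, and a computable sequence $\pi_N\in\cM(\lambda,\varrho_N\lambda)$, such that all the pairs $(\lambda,\varrho_N\lambda)$ are irreducible and
$$V_c(\lambda,\varrho_N\lambda)\geq\tfrac45\ \text{ if the $N$-th program halts},\qquad V_c(\lambda,\varrho_N\lambda)\leq\tfrac15\ \text{ otherwise.}$$
Hence no algorithm, given $\varrho_N$ and $\pi_N$, always returns the value within $1/4$.
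\end{theorem}

\begin{proof}
Assume that $\eps\leq1/5$, and take $c\coloneqq c_1$ in Theorem \ref{th:smooth}. Let $b^N_n\coloneqq-1$ if $a_n=-e_1$ and the $N$-th program halts within $n$ steps, and $b^N_n\coloneqq1$ otherwise. Since $e_1\in K_{b^N}$ for all $N$, we can set $\varrho_N\coloneqq\varrho_{b^N}$ and $\pi_N\coloneqq\pi^*_{b^N,e_1}$. If the program halts, \ref{it:all} gives the lower bound. If it does not, then $0\in K_{b^N}$ and \ref{it:lift} gives the upper bound.
\end{proof}

\begin{remark}
Take instead $b^N_n=-1$ if $a_n=-e_1$ and $n\geq N$, and $b^N_n=1$ otherwise. The densities then converge in $C^\infty(Q_d)$ and the values are at least $4/5$, while the value at the limit is at most $1/5$. So the instability found in \cite{BJ22,BHP26} persists for irreducible pairs whose densities are almost constant and converge with all their derivatives.
\end{remark}

\subsection{Arbitrary costs}

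We finally show that, for atomic marginals, the choice of the cost plays no role. Call $c$ \emph{trivial} if
$$c(x,y)=g_1(x)+g_2(y)+\langle h(x),y-x\rangle$$
for some functions $g_1,g_2,h$. A trivial continuous cost is constant on each set $\cM(\mu,\nu)$. Among the non-trivial costs are $|x-y|^q$ for $q>0$, $q\neq2$, and the cost $|x_1-y_1|^{2.3}+|x_2-y_2|^{2.3}$ of the planar example in \cite{MS22}.

\begin{theorem}\label{th:cost}
Let $c:\bR^2\times\bR^2\to\bR$ be computable and non-trivial. Then there exist computable, purely atomic probabilities $\mu'\leqcx\nu'$ with bounded support such that $V_c(\mu',\nu')$ is not a computable number.
\end{theorem}

The proof needs a trapezoid which detects the cost.

\begin{lemma}\label{le:detect}
Let $T$ be one of our trapezoids, let $x,x'\in\bR^2$, and let $g:\bR^2\to\bR$ be continuous and not affine. Then there is an invertible affine map $G$ such that $x,x'\in\inter G(T)$ and $\int g\circ G\,dD_T\neq0$.
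\end{lemma}

\begin{proof}
Suppose not. The images of the corners of $T$ can be labelled $y_1,y_2,y_3$ and $y_4=y_3+\tau(y_2-y_1)$, where $\tau>0$ is the ratio of the parallel sides, and any non-collinear $y_1,y_2,y_3$ can occur. So
$$g(y_4)-g(y_3)=\tau\big(g(y_2)-g(y_1)\big)$$
whenever $x,x'\in\inter\co\{y_1,y_2,y_3\}$. Any $y_1\notin[x,x']$ is a vertex of such a triangle.

For $y$ near $y_1$ and $h$ small, the triples $(y,y_2,y_3)$ and $(y+h,y_2+h,y_3)$ are both admissible, and they have the same fourth point. Hence $g(y+h)-g(y)=g(y_2+h)-g(y_2)$ does not depend on $y$. As $g$ is continuous, it is affine near $y_1$. Thus $g$ is locally affine on the connected dense set $\bR^2\setminus[x,x']$, and so it is affine, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cost}]
If all the differences $c(x,\cdot)-c(x',\cdot)$ were affine, $c$ would be trivial. Let $T_*\coloneqq T_{2i-1,u_0}$, where $\xi_i$ is the unknown $z_{1,1}$. By Lemma \ref{le:detect} and continuity, there exist a rational invertible affine map $G$ and rational points $x,x'\in\inter T_*$ such that
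\begin{equation}\label{eq:differ}
\int c(Gx,Gy)\,D_{T_*}(dy)\neq\int c(Gx',Gy)\,D_{T_*}(dy).
\end{equation}

We modify the construction of Section \ref{s:univ} by moving the atom $x_{T_*}$ to $x$. The point $x$ is a convex combination of $x_{T_*}$, with a positive weight, and two adjacent corners of $T_*$. So there is a computable measure $\eta\geq0$ on these two corners such that $\kappa_{T_*}(t)+\eta$ has barycentre $x$ for all $t$. Replace $\kappa_{T_*}(t)$ with $\kappa_{T_*}(t)+\eta$, and $x_{T_*}$ with $x$, adjusting the two marginals accordingly. Each of $D^+_{T_*}$ and $D^-_{T_*}$ charges a corner which $\eta$ does not. So $\kappa_{T_*}(t)+\eta$ is still positive exactly when $t\in[\lt_{T_*},\ut_{T_*}]$, and the proof of Theorem \ref{th:univ} shows again that the couplings are parametrised by $K_b$. We then push everything forward by $G$ and normalise.

Up to a positive computable factor, the cost of the coupling with parameter $z=re_1$ is $\Gamma_0+r\Gamma$, where
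$$\Gamma=\sum_Tt_T(e_1)\int c(Gx_T,Gy)\,D_T(dy),\qquad\text{with }x_{T_*}\text{ replaced by }x .$$
The number $\Gamma$ is computable and does not depend on $b$, and $\Gamma_0$ is computable whenever $b$ is. Since $t_{T_*}(e_1)\neq0$, \eqref{eq:differ} shows that $\Gamma\neq0$, after exchanging $x$ and $x'$ if necessary.

Let $(\alpha_n)_n$ be a computable increasing sequence of positive rationals whose limit $\alpha<1$ is not computable \cite{Spe49}. Set $b_n\coloneqq0$ if $a_n=e_p$ with $p\geq2$. If $\Gamma>0$, set $b_n\coloneqq-\alpha_n$ when $a_n=-e_1$. If $\Gamma<0$, set $b_n\coloneqq1-\alpha_n$ when $a_n=e_1$. Let all the other $b_n$ equal $1$. Then $K_b=[\alpha,1]\,e_1$ in the first case, and $K_b=[0,1-\alpha]\,e_1$ in the second. The minimum of $\Gamma_0+r\Gamma$ is $\Gamma_0+\alpha\Gamma$ or $\Gamma_0+(1-\alpha)\Gamma$ respectively, and neither number is computable.
\end{proof}

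\end{document}
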